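\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A One-Inequality Proof of Convergence\\ for Alternating Prox-Linear Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a simpler proof of the convergence theorem of Tovey et al.\ for the alternating scheme behind directional sinogram inpainting. Existing arguments first show that consecutive iterates approach each other, by sufficient decrease or by uniqueness of minimisers, and then prove criticality. We remove the first stage. Evaluating the objective of a sub-problem at a single point gives one inequality, free of the step length, which yields both the decrease of the energy and the criticality of limit points in each block. The proof works for arbitrary norms and for the whole original range of proximal weights, including cases in which the steps do not tend to zero.
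\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}
In limited angle tomography an image must be recovered from a sinogram of which a whole range of angles is missing. Tovey et al.\ \cite{Tovey} recover the image $x$ and the completed sinogram $y$ together, by minimising an energy of the form
\begin{equation}\label{energy}
E(x,y)=f(x,y)+g(J(x,y))
\end{equation}
with $f$ convex, $g$ a semi-norm and $J$ smooth. The second term couples the variables and is in general neither convex nor differentiable. Their algorithm updates $x$ and $y$ in turn, each time linearising $J$ and adding a proximal term. Their main theorem \cite[Theorem 4.1]{Tovey} says that the energy decreases, that a subsequence converges weakly and that, in finite dimensions, every limit point is critical in each of the two variables.

\subsection{Context and Proposed Argument}\label{context}
The algorithm visits the points
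\begin{equation}\label{path}
\cdots\longrightarrow(x_n,y_{n-1})\xrightarrow{\ y\text{-step}\ }(x_n,y_n)\xrightarrow{\ x\text{-step}\ }(x_{n+1},y_n)\longrightarrow\cdots
\end{equation}
A short standard argument shows that a step which gains little energy must have \emph{started} at an almost critical point; see \cite[Theorem 1]{RHL}. This settles the variable $x$. The difficulty is the variable $y$, because no $y$-step starts at $(x_n,y_n)$. We know of three ways of dealing with this.
\begin{itemize}
\item \emph{Sufficient decrease.} One bounds the squared step lengths by the gain in energy, sums the bounds, and deduces that neighbouring points in \eqref{path} have the same limits. A second estimate then gives criticality. This is the route of \cite[Lemmas 4.3 and 4.6]{Tovey}, and it is standard for proximal block methods \cite{ABRS,PALM}. For the corresponding single block theory see \cite{DIL,DP,OFB}.
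\item \emph{Uniqueness.} Razaviyayn, Hong and Luo \cite[Theorem 2]{RHL}, extending Tseng \cite{Tseng}, extract further subsequences and pass to the limit in the sub-problems. The limits of neighbouring points agree because they solve the same sub-problem. This needs jointly continuous surrogates and unique minimisers in all but at most one block.
\item \emph{Looking backwards.} If there are two blocks and each is minimised exactly, then $y_n$ is already optimal given $x_n$. One can therefore use the incoming step for $y$ and the outgoing step for $x$, as in Grippo and Sciandrone \cite{GS}. A two-block result for surrogates of smooth objectives is given in \cite[Theorem 3.2]{LBNL}.
\end{itemize}
The third way is the most direct, but a linearised proximal step does not end at a minimiser. For non-smooth $g$, even the slopes at the iterates need not tend to zero \cite[Section 4]{DP}. We make this way available by proving that a step from $a$ to $b$, for a function $F$ and with proximal weight $\tau$, satisfies
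\[
F(b)\leq F(z)+4\tau\norm{z-c}^2+20\,\big(F(a)-F(b)\big)\qquad\text{for all }z,
\]
where the centre $c$ may be \emph{either end} of the step.

Two further ideas are borrowed. Testing a proximal sub-problem at a convex combination is familiar from Nesterov \cite{Nesterov}. Measuring criticality through $\inf_z F(z)+C\norm{z-c}^2$, the Moreau envelope, follows Drusvyatskiy and Paquette \cite{DP}. An inequality of the above shape could also be assembled from the two estimates of the first approach. Our observation is that one well chosen test point gives it directly, after which neither estimate is needed.

\subsection{Overview and Contributions}
Our contribution is a proof of the full theorem from one short lemma. It has no sufficient decrease lemma, no summation, no uniqueness argument and no limit of sub-problems, and it never compares the limits of two different sequences of points. The only outside results used are two textbook facts, which the original proof also needs.

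Section \ref{prelims} fixes the hypotheses and Section \ref{scheme} contains the theorem and its proof. Section \ref{further}, on which the proof does not depend, records two by-products: a rate, and criticality of norm limit points in infinite dimensions.

\section{Preliminaries}\label{prelims}
\subsection{The Class of Functionals}
Let $X,Y,Z$ be Banach spaces and let $E\colon X\times Y\to\R$ be given by \eqref{energy}. The hypotheses are those of \cite[Section 4]{Tovey}.
\begin{enumerate}[label=(H\arabic*)]
\item Every set $\{E\leq t\}$ is weakly compact.
\item $f\colon X\times Y\to\R$ is convex and bounded below.
\item $g$ is a semi-norm on $Z$.
\item $J\colon X\times Y\to Z$ is $C^1$, and each compact $K\subset X\times Y$ has finite constants $L_x,L_y$ such that, for $(x,y)\in K$, $h\in X$ and $k\in Y$,
\begin{align}
g\big(J(x+h,y)-J(x,y)-\nabla_xJ(x,y)h\big)&\leq L_x\norm{h}^2,\label{taylorx}\\
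g\big(J(x,y+k)-J(x,y)-\nabla_yJ(x,y)k\big)&\leq L_y\norm{k}^2.\label{taylory}
\end{align}
\end{enumerate}
The two textbook facts are the following. Every sequence in a weakly compact subset of a Banach space has a weakly convergent subsequence (Eberlein--\v{S}mulian). Every real-valued convex function on a finite dimensional space is continuous.

\subsection{Sections and Their Models}\label{models}
A \emph{section} of $E$ is a function $F=E(\cdot,y)$ or $F=E(x,\cdot)$. The \emph{model} of $F=E(\cdot,y)$ at a point $a$ is the real-valued convex function
\[
m(z)=f(z,y)+g\big(J(a,y)+\nabla_xJ(a,y)(z-a)\big),
\]
and models of $E(x,\cdot)$ are defined in the same way. Since $|g(p)-g(q)|\leq g(p-q)$, hypothesis (H4) gives
\begin{equation}\label{error}
|F(z)-m(z)|\leq L\norm{z-a}^2\qquad\text{for all }z,
\end{equation}
where $L$ is the constant $L_x$ or $L_y$ at the point of linearisation.

In particular, \emph{the restriction of a section to a finite dimensional subspace is continuous}. Indeed, if $a$ lies in the subspace then the model at $a$ is continuous on it, and \eqref{error} transfers continuity at $a$ from $m$ to $F$.

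\subsection{Critical Points}
We use the same notion of criticality as \cite{Tovey}, which is based on the slope \cite{DIL}.
\begin{definition}\label{critical}
A point $a$ is \emph{critical} for $F$ if
\[
\limsup_{z\to a}\frac{\max(0,F(a)-F(z))}{\norm{z-a}}=0.
\]
A pair $(x_*,y_*)$ is \emph{critical in each block} if $x_*$ is critical for $E(\cdot,y_*)$ and $y_*$ is critical for $E(x_*,\cdot)$.
\end{definition}

\section{The Alternating Scheme}\label{scheme}
Algorithm \ref{alg} is the scheme of \cite{Tovey}, written in terms of models. If a sub-problem has several minimisers then any of them may be chosen.

\begin{algorithm}[ht]
\caption{Alternating prox-linear descent}\label{alg}
Given $(x_0,y_0)$ and $\tau_x,\tau_y\geq0$, choose for $n=1,2,\ldots$
\begin{align*}
x_n&\in\argmin_{x\in X}\ m(x)+\tau_x\norm{x-x_{n-1}}^2, && m\text{ the model of }E(\cdot,y_{n-1})\text{ at }x_{n-1},\\
y_n&\in\argmin_{y\in Y}\ m(y)+\tau_y\norm{y-y_{n-1}}^2, && m\text{ the model of }E(x_n,\cdot)\text{ at }y_{n-1}.
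\end{align*}
\end{algorithm}

The weights must dominate the linearisation error. Precisely, we assume that \eqref{taylorx} holds at the start of each $x$-step, and \eqref{taylory} at the start of each $y$-step, with constants
\begin{equation}\label{weights}
L_x\leq\tau_x,\qquad L_y\leq\tau_y.
\end{equation}
In \cite{Tovey} this condition is stated in Lemma 4.3, on which the theorem rests, as $\tau_x\geq L_x+\tau_X$ and $\tau_y\geq L_y+\tau_Y$ for some $\tau_X,\tau_Y\geq0$. We have taken its weakest case. Example \ref{needed} shows that it cannot simply be omitted.

\begin{theorem}[{\cite[Theorem 4.1]{Tovey}}]\label{main}
Assume \textup{(H1)--(H4)} and let $(x_n,y_n)$ be generated by Algorithm \ref{alg} with weights satisfying \eqref{weights}. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item the sequence $E(x_n,y_n)$ is non-increasing;
\item $(x_n,y_n)$ has a weakly convergent subsequence;
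\item if the iterates lie in a finite dimensional subspace of $X\times Y$, then each of their limit points is critical in each block.
\end{enumerate}
\end{theorem}
In (iii) the spaces $X$ and $Y$ may be infinite dimensional, and criticality refers to the whole of them. We abbreviate $E_{n,k}=E(x_n,y_k)$.

\subsection{Sketch Proof}
Lemma \ref{step} is the inequality announced in Section \ref{context}. Taking $z=c=b$ in it shows that the energy decreases, so the gains in energy tend to zero. We then write it for the two steps in \eqref{path}, centred both times at their common point $(x_n,y_n)$, and let $n\to\infty$.

\subsection{One-Step Lemma}
\begin{lemma}\label{step}
Let $V$ be a convex subset of a normed space, $a\in V$ and $\tau\geq0$. Let $F,m\colon V\to\R$, with $m$ convex and $|F-m|\leq\tau\norm{\cdot-a}^2$. If $b$ minimises $m+\tau\norm{\cdot-a}^2$ over $V$ then, for $c\in\{a,b\}$ and all $z\in V$,
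\begin{equation}\label{key}
F(b)\leq F(z)+4\tau\norm{z-c}^2+20\,\big(F(a)-F(b)\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $r=\norm{b-a}$ and $R=r+\norm{z-c}$. Both $b$ and $z$ are within distance $R$ of $a$, so
\[
w=\frac{20a+4b+z}{25}
\]
is within distance $R/5$ of $a$. By the minimality of $b$ and the convexity of $m$,
\[
25\,m(b)+25\tau r^2\leq 25\,m(w)+\tau R^2\leq 20\,m(a)+4\,m(b)+m(z)+\tau R^2.
\]
Subtract $4m(b)$ and insert $m(b)\geq F(b)-\tau r^2$, $m(a)=F(a)$ and $m(z)\leq F(z)+\tau R^2$:
\[
21F(b)+4\tau r^2\leq 20F(a)+F(z)+2\tau R^2.
\]
As $2R^2\leq4r^2+4\norm{z-c}^2$, the terms in $r$ cancel and \eqref{key} remains.
\end{proof}

\begin{remark}
The weights are easy to find. If $w$ gives weight $k/N$ to $b$ and $1/N$ to $z$, then the last display has $k\tau r^2$ on the left and $(1+(k+1)^2/N)\tau R^2$ on the right. The choice $N=(k+1)^2$ makes the latter $2\tau R^2$, and $k=4$ then cancels $r$.
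\end{remark}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}
\begin{proof}
By \eqref{error} and \eqref{weights}, Lemma \ref{step} applies to every step. With $z=c=b$ it gives
\[
E_{0,0}\geq E_{1,0}\geq E_{1,1}\geq E_{2,1}\geq\cdots.
\]
This proves (i), and (ii) follows from (H1) and the Eberlein--\v{S}mulian theorem. Since $E$ is bounded below, the displayed sequence has a finite limit $E_\infty$.

For (iii), let $(x_n,y_n)\to(x_*,y_*)$ along a subsequence. Sub-level sets are closed by (H1), so $E(x_*,y_*)\leq E_\infty$. Apply \eqref{key} with $c=a$ to the $x$-step leaving $(x_n,y_n)$, and with $c=b$ to the $y$-step arriving there. For all $x\in X$ and $y\in Y$ this gives
\begin{align}
E_{n+1,n}&\leq E(x,y_n)+4\tau_x\norm{x-x_n}^2+20\,(E_{n,n}-E_{n+1,n}),\label{outgoing}\\
E_{n,n}&\leq E(x_n,y)+4\tau_y\norm{y-y_n}^2+20\,(E_{n,n-1}-E_{n,n}).\label{incoming}
\end{align}
The left hand sides tend to $E_\infty$ and the last terms tend to zero. The sections $E(x,\cdot)$ and $E(\cdot,y)$ are continuous on the finite dimensional spaces spanned by the $y_n$ and the $x_n$ respectively. Passing to the limit along the subsequence, we obtain
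\begin{equation}\label{support}
\begin{aligned}
E(x_*,y_*)-E(x,y_*)&\leq4\tau_x\norm{x-x_*}^2,\\
E(x_*,y_*)-E(x_*,y)&\leq4\tau_y\norm{y-y_*}^2.
\end{aligned}
\end{equation}
Dividing by $\norm{x-x_*}$ and $\norm{y-y_*}$ shows that $(x_*,y_*)$ is critical in each block.
\end{proof}

\begin{remark}
The same proof covers the following variations. The first two occur in the computations of \cite{Tovey}.
\begin{itemize}
\item \emph{Constraints.} Each variable may be restricted to a closed convex set, such as $\{x\geq0\}$, with a feasible starting point and with (H1) assumed for the restricted energy. Take that set as $V$ in Lemma \ref{step}.
\item \emph{Adaptive weights.} The weights may depend on $n$, provided that they are bounded and satisfy \eqref{weights}. Replace them by their suprema in \eqref{outgoing} and \eqref{incoming}.
\item \emph{Local error bounds.} The lemma uses the bound on $|F-m|$ only at $a$, $b$ and $z$, and continuity and criticality are local properties. It is therefore enough to have (H4) for small increments, provided that \eqref{error} holds with $L\leq\tau$ within a fixed distance of the two ends of each step.
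\end{itemize}
\end{remark}

We end the section with two examples on $X=Y=Z=\R$ with $g=|\cdot|$.

\begin{example}\label{needed}
Some condition on the weights is necessary. Let $f=y^2$, $J=1+x^2$ and $\tau_x=\tau_y=0$. Then (H1)--(H4) hold, but the algorithm moves from $(\frac12,0)$ to $(-\frac34,0)$ and the energy rises from $\frac54$ to $\frac{25}{16}$.
\end{example}

\begin{example}
Under the hypotheses of Theorem \ref{main} the steps need not tend to zero. Let $f=\max(|x|,1)+\max(|y|,1)$, $J=0$ and $\tau_x=\tau_y=0$. Then $x_n=y_n=(-1)^n$ is a valid run, and the sequences $(x_n,y_n)$ and $(x_{n+1},y_n)$ have no limit point in common. Any proof which identifies their limits must therefore treat such cases separately. This includes the appeal to symmetry in \cite[Lemma 4.6]{Tovey}, since the symmetric argument concerns limits of $(x_{n+1},y_n)$.
\end{example}

\section{Further Results}\label{further}
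Inequalities \eqref{outgoing} and \eqref{incoming} hold in any dimension. To use them quantitatively, we measure how far the $n$th iterate is from satisfying \eqref{support} by the non-negative number
\[
D_n=\sup_{x}\big[E_{n,n}-E(x,y_n)-4\tau_x\norm{x-x_n}^2\big]+\sup_{y}\big[E_{n,n}-E(x_n,y)-4\tau_y\norm{y-y_n}^2\big].
\]
\begin{theorem}\label{extra}
Assume \textup{(H1)--(H4)} and \eqref{weights}, with no restriction on dimension. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\min_{1\leq n\leq N}D_n\leq21\,(E_{0,0}-\inf E)/N$ for every $N\geq1$;
\item every norm limit point $(x_*,y_*)$ of the iterates is critical in each block. Moreover, \eqref{support} holds with $4\tau_x,4\tau_y$ replaced by any constants $L_x,L_y$ for which \eqref{taylorx} and \eqref{taylory} hold at $(x_*,y_*)$.
\end{enumerate}
\end{theorem}
\noindent The proof is given in Appendix \ref{app}. When the constants in \eqref{weights} are those of a compact set containing the iterates, part (ii) sharpens the supporting quadratic found in the proof of \cite[Lemma 4.6]{Tovey}, whose coefficient is $2\tau_x$.

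\section{Conclusions and Outlook}
We have derived the convergence theorem of \cite{Tovey} from a single evaluation of each sub-problem. The gain in energy during a step controls criticality at both of its ends, and every iterate is an end of one step in each variable. No control of the step lengths is required.

The argument has two limitations. It is specific to two blocks, because with three or more an iterate is no longer adjacent to a step in every variable. Like the original theorem, it also makes no claim about criticality of limit points which are only weak. Both cases would need a further idea.

\appendix
\section{Theorem \ref{extra}}\label{app}
\begin{proof}
Part (i). By \eqref{outgoing} and \eqref{incoming},
\[
D_n\leq21\,(E_{n,n}-E_{n+1,n})+20\,(E_{n,n-1}-E_{n,n})\leq21\,(E_{n,n-1}-E_{n+1,n}).
\]
The right hand side telescopes, so $D_1+\cdots+D_N\leq21\,(E_{0,0}-\inf E)$.

Part (ii). Section \ref{mainproof} used finite dimensionality only for the continuity of sections, so we show that every section $F$ is norm continuous. The sets $\{F\leq j\}$, $j\in\mathbb N$, are closed by (H1) and cover a Banach space. By Baire's theorem one of them contains a ball. By \eqref{error}, the model $m$ of $F$ at any point $a$ is also bounded above on that ball. A real-valued convex function which is bounded above on a ball is continuous everywhere \cite[Chapter I, Section 2]{ET}. Hence $m$ is continuous, and \eqref{error} shows that $F$ is continuous at $a$. This proves \eqref{support}, and with it criticality.

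To improve the constant, let $m$ be the model of $F=E(\cdot,y_*)$ at $a=x_*$. For $z\in X$ and $0<t\leq1$, \eqref{support}, \eqref{error} and convexity give
\begin{align*}
F(a)&\leq F(a+t(z-a))+4\tau_xt^2\norm{z-a}^2\\
&\leq(1-t)F(a)+t\,m(z)+(L_x+4\tau_x)t^2\norm{z-a}^2.
\end{align*}
Subtract $(1-t)F(a)$, divide by $t$ and let $t\to0$ to obtain $F(a)\leq m(z)\leq F(z)+L_x\norm{z-a}^2$. The same computation applies to $F=E(x_*,\cdot)$ at $a=y_*$, starting from the second line of \eqref{support}.
\end{proof}

\end{document}
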